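# Detection boundaries for subject-unique paths in multiple-subject high-dimensional sparse vector autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiple-subject vector autoregression (multi-VAR), each path, or entry of a transition matrix, is a common value plus a subject-unique deviation. We determine how small the deviations at a given path can be while remaining detectable. Each of $K$ subjects follows a stable Gaussian VAR(1) in $d$ dimensions, with diagonal innovation covariance, for $N$ time points. Under the alternative, between $K_1$ and $K/2$ subjects deviate by at least a given amount and the rest do not deviate, where $K_1\le K/8$. All other paths are unknown and subject-specific.

Suppose that $K$ and $d$ are at most polynomial in $N$, and that the bound $s$ on the number of paths per row and column lies between a large constant and a power of $\log N$. We obtain the minimax boundary for the tests of homogeneity and nullity up to a logarithmic factor. It is the value of an explicit minimization over two integers and has infinitely many phases, including long ranges of $K$ over which additional subjects do not improve the rate. For general $s\ge2$, we obtain the boundary up to constants when $K_1\ge\sqrt K$, $d\ge (Ks^2)^{1+\gamma}$ and $s\log d/\sqrt N\le K^{-\gamma}$ for some $\gamma>0$. The tests use one round of communication and do not require knowledge of $K_1$.

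## 1 Introduction

### 1.1 Heterogeneity in Multiple-Subject Time Series

Intensive longitudinal and neuroimaging studies record many variables on each of many subjects. The multi-VAR model of Fisher et al. (2022) gives every subject a sparse VAR and separates the paths shared by the group from those unique to individuals. Kim, Fisher and Pipiras (2025) developed inference for this model. They combine subject-level debiased Lasso estimates in chi-square-type statistics to test *homogeneity* (a path is equal in all subjects) and *nullity* (it is zero in all subjects). Their null distributions are derived with the number of subjects fixed, and they do not study optimality.

A large group should reveal heterogeneity that is invisible in any one subject. Suppose that $K_1\ge\sqrt K$ of the $K$ subjects deviate at a path, and that all other paths are known. The smallest detectable deviation then has the classical order (Ingster, 1997; Baraud, 2002)

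$$N^{-1/2}\big(\sqrt K/K_1\big)^{1/2}. \tag{1}$$

We call (1) the *oracle boundary*. In the multi-VAR model, the other paths are unknown and vary across subjects. Some may be too weak to find, yet still bias the estimate of the tested path. Small biases in all subjects can then resemble large deviations in a few. We determine what this costs, over all possible tests.

### 1.2 Related Works

Maity, Sun and Banerjee (2022) and Fan et al. (2026) study estimation of the shared part of heterogeneous regressions and VARs. Liu (2017) and Ren et al. (2019) test edges across several Gaussian graphical models, under sparsity conditions that make the bias within each group negligible. For a single regression or graphical model, Ren et al. (2015) and Cai and Guo (2017) show that undetectable confounders can shift a coefficient by order $s\log d/N$. Xie and Huang (2026) treat tests of general linear functionals in a single regression. We are not aware of a detection boundary for many subjects in the range where the bias matters.

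Several of our tools are known. The expansion in Section 3 is a higher-order influence function construction in the sense of Robins et al. (2008). Bonhomme, Jochmans and Weidner (2024) use higher-order orthogonality for many units with nuisance parameters of bounded dimension. Recovering the stationary covariance from a fitted VAR follows Krampe, Kreiss and Paparoditis (2021). Using innovations as instruments is the idea behind lag augmentation (Montiel Olea and Plagborg-Møller, 2021).

Moment matching goes back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), and we use it in dual form (cf. Polyanskiy and Wu, 2019). Kania et al. (2025) study Gaussian tests that tolerate a prescribed deviation from the null. Here the tolerance comes from nuisance parameters, and it can itself be reduced at a cost in variance.

### 1.3 Contributions

First, we find the detection boundary up to logarithms for all polynomial growth rates of $K$, $K_1$ and $d$, when $s$ is between a large constant and a power of $\log N$. Second, we find it up to constants for growing $s$ in the high-dimensional range stated in the abstract. In that range, if $K_1/\sqrt K\to\infty$, the oracle boundary is attainable if and only if $K=O\{N^2/(s\log d)^4\}$. Third, we give polynomial-time tests that attain these boundaries without assuming a sparse precision matrix.

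The main new ingredient is in the lower bound. For every $m$, we construct a VAR(1) with identity innovation covariance in which one path has size of order $\theta^m$, while its sign can be learned only by observing $m-1$ hidden groups of variables together.

### 1.4 Organization of Paper

Section 2 gives the model and hypotheses. Section 3 constructs subject-level estimators. Section 4 presents the tests and describes the boundaries, and Section 5 discusses limitations. Formal statements and all proofs are in the Supplementary Material that follows the references.

## 2 Model Description

### 2.1 Multi-VAR Model

Subjects $k=1,\dots,K$ are independent. For each we observe, at times $0,\dots,N$, a stationary $d$-dimensional series

$$X_t^{(k)}=\Phi^{(k)}X_{t-1}^{(k)}+\epsilon_t^{(k)},\qquad \epsilon_t^{(k)}\overset{\rm iid}{\sim}\mathcal N(0,\Sigma_\epsilon^{(k)}).$$

Fix $\phi\in(0,1)$. A subject belongs to the class $\mathcal A(s)$ if the following hold:

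- the operator norm satisfies $\|\Phi^{(k)}\|\le\phi$;
- every row and column of $\Phi^{(k)}$ has at most $s$ nonzero entries;
- $\Sigma_\epsilon^{(k)}$ is diagonal, with entries in $[1/2,2]$.

Fix $i\ne j$. The tested path is $\beta_k=\Phi^{(k)}_{ij}$.

### 2.2 Hypotheses

The null hypothesis of homogeneity is $\beta_1=\dots=\beta_K$. The alternative $H_1(K_1,\delta)$ states that, for some $\beta_0$,

$$\beta_k=\beta_0\ \text{ or }\ |\beta_k-\beta_0|\ge\delta\quad\text{for each }k,\qquad K_1\le\#\{k:\beta_k\ne\beta_0\}\le K/2 .$$

For the test of nullity, the common value is zero under both hypotheses. The *risk* of a test is its largest type I error plus its largest type II error, with all subjects ranging over $\mathcal A(s)$. Throughout, we write

$$\rho=\sqrt N\,\delta,\qquad \tau=N^{-1/2},\qquad \nu=\max\{1,d/N\},\qquad \ell=\log(dK).$$

## 3 Estimation

Each series is cut into a fixed number of blocks separated by discarded stretches, all of length proportional to $N$. Let $S_0^{(l)}$ and $S_1^{(l)}$ be the averages of $X_{t-1}X_{t-1}'$ and $X_tX_{t-1}'$ over block $l$. We suppress the subject index.

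**Sparse estimation:** On block 0, fit each equation by the Lasso with penalty $C\sqrt{\ell/N}$, obtaining $\hat\Phi$. Let $\hat\Sigma_\epsilon={\rm diag}(\hat\sigma_1^2,\dots,\hat\sigma_d^2)$ contain the mean squared residuals, clipped to $[1/2,2]$.

**Debiasing:** Put $\hat e_t=X_t-\hat\Phi X_{t-1}$. Averaging over one new block, define

$$\tilde\beta^{\rm res}=\hat\Phi_{ij}+\hat\sigma_j^{-2}\,{\rm ave}_t\big(\hat e_{i,t+1}\hat e_{j,t}\big). \tag{2}$$

**Higher-order debiasing:** Hard-threshold $\hat\Phi$ at level $C\sqrt{s\ell/N}$ to obtain $\check\Phi$, and replace it by zero if its norm is at least one. Let $\hat\Theta$ be the inverse of $\sum_{h\ge0}\check\Phi^h\hat\Sigma_\epsilon(\check\Phi')^h$. The estimator of order $m$ uses $m$ new blocks:

$$\tilde\beta^{[m]}=\check\Phi_{ij}+e_i'\big(S_1^{(1)}-\check\Phi S_0^{(1)}\big)\sum_{r=1}^m\Big\{\prod_{l=2}^r\big(I-\hat\Theta S_0^{(l)}\big)\Big\}\hat\Theta e_j. \tag{3}$$

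Here $e_i,e_j$ are coordinate vectors and an empty product is $I$. For polylogarithmic $s$, Lemma S.3.1 shows that $\sqrt N\tilde\beta^{[m]}$ has bias at most $\tau^m$ and variance at most $\nu^{m-1}$, up to logarithms.

## 4 Hypothesis Tests

### 4.1 Test Procedure

Take an even integer $q$. For each subject, compute $q$ estimators $\tilde\beta_{k,1},\dots,\tilde\beta_{k,q}$ that share block 0 and otherwise use disjoint blocks. Define

$$T^{\rm null}=\sum_k\prod_{l=1}^q\sqrt N\,\tilde\beta_{k,l},\qquad T^{\rm hom}=\frac1K\sum_{k<k'}\prod_{l=1}^q\sqrt N\,(\tilde\beta_{k,l}-\tilde\beta_{k',l}).$$

Let $b_l\le1$ and $v_l\ge1$ be twice the bias and variance bounds that Lemma S.3.1 gives for the $l$th estimator. Put $\bar b=\prod_l b_l$ and $\bar v=\prod_l v_l$. The *product test* rejects when

$$T>K\bar b+C\sqrt{K\bar v}. \tag{4}$$

The two procedures below use a fixed odd integer $R$, specified in Section S.1. Each rejects if any of its component tests does.

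**Procedure I:** For every even $q\le R+1$ and every integer $n$ with $q\le n\le qR$, run (4) with estimators (3) whose orders lie in $\{\lfloor n/q\rfloor,\lceil n/q\rceil\}$ and sum to $n$. Also run a *pilot test*. For homogeneity, it rejects if the range of the values $\sqrt N\hat\Phi_{ij}^{(k)}$ exceeds $2\Lambda$. For nullity, it rejects if one of their absolute values exceeds $\Lambda$. Here $\Lambda=C\sqrt{s\ell}$ is the bound in Lemma S.3.1(a).

**Procedure II:** For every even $q\le R+1$, run (4) with $q$ estimators of the form (2).

Neither procedure uses $K_1$, and each subject transmits a bounded number of scalars.

### 4.2 Detection Boundaries

**Small degree.** Suppose that $K$ and $d$ are at most polynomial in $N$, and that $s$ is between a large constant and a power of $\log N$. Proposition S.1.1 shows that the boundary for both tests is $\rho_*/\sqrt N$ up to logarithms, where

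$$\rho_*=1\wedge\min_{q\in\{2,4,\dots\},\ n\ge q}\ \max\left\{\tau^{\lfloor n/q\rfloor},\ \Big(\frac{K\tau^n}{K_1}\Big)^{1/q},\ \Big(\frac{\sqrt K\,\nu^{(n-q)/2}}{K_1}\Big)^{1/q}\right\}. \tag{5}$$

The first term is the bias of one factor, the second reflects bias accumulated over all subjects, and the third reflects noise. Three consequences follow directly.

(i) If $K$, $K_1$ and $d$ are powers of $N$, and $K_1$ is a higher power than $\sqrt K$, the oracle exponent is attained exactly when $d\le N$ or $K\le N^2$.

(ii) If $K_1\asymp K$ and $d\ge N$, then $\rho_*\asymp\min_{m\ge1}\max\{\tau^m,K^{-1/4}\nu^{(m-1)/2}\}$. For each $m$, the boundary stays at $N^{-(m+1)/2}$ throughout the range $N^2d^{2m-2}\le K\le d^{2m}$.

(iii) Every even $q$ is the unique minimizer somewhere. This happens when $d\ge K=N^q$ and $\sqrt K\ll K_1\ll K$.

The table gives examples. In the fourth row, the minimizer multiplies estimators of different orders.

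| $K$ | $d$ | $K_1$ | A minimizer $(q,n)$ | Boundary | Oracle boundary |
|---|---|---|---|---|---|
| $N^2$ | $N^4$ | $K/8$ | $(2,2)$ | $N^{-1}$ | $N^{-1}$ |
| $N^4$ | $N^4$ | $K/8$ | $(2,2)$ | $N^{-1}$ | $N^{-3/2}$ |
| $N^4$ | $N^4$ | $N^3$ | $(4,4)$ | $N^{-3/4}$ | $N^{-1}$ |
| $N^3$ | $N^{3/2}$ | $N^{9/4}$ | $(2,3)$ | $N^{-3/4}$ | $N^{-7/8}$ |
| $N^6$ | $N^2$ | $K/8$ | $(2,4)$ | $N^{-3/2}$ | $N^{-2}$ |

**Growing degree.** Put $\kappa=s\log d/\sqrt N$. Suppose that $d\ge(Ks^2)^{1+\gamma}$, $\kappa\le K^{-\gamma}$ and $K_1\ge\sqrt K$. Proposition S.1.2 shows that the boundary is $\rho_\dagger/\sqrt N$ up to constants, where

$$\rho_\dagger=\min_{q\in\{2,4,\dots\}}\max\left\{\kappa\Big(\frac K{K_1}\Big)^{1/q},\ \Big(\frac{\sqrt K}{K_1}\Big)^{1/q}\right\}. \tag{6}$$

If $K_1/\sqrt K\to\infty$, this has the oracle order if and only if $K\kappa^4=O(1)$. The usual condition $\kappa\to0$ is therefore not enough when $K$ grows. Since $\kappa$ may decay slowly, the loss can occur with far fewer subjects than time points.

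## 5 Discussion

In the regimes studied here, the detectability of heterogeneity is governed by two orders: the moment of the deviations that the test examines, and the degree of bias correction. Formulas (5) and (6) identify the optimal choices.

The results concern Gaussian VAR(1) models with equal series lengths, and alternatives in which each subject either does not deviate or deviates by at least $\delta$. Sparsity is measured per row and column. The common matrices in our lower bounds can have order $d$ nonzero entries in total, so they need not satisfy the total-sparsity assumption of Kim, Fisher and Pipiras (2025). The minimal degree required for (5) is large and has not been optimized. The critical values depend on $s$, $\phi$ and constants from the proofs, and we have not studied finite-sample calibration. The exact logarithmic factors in (5), and the case of polynomially growing $s$ with $d<Ks^2$, remain open.

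---

# Supplementary Material

## S.1 Theoretical Results

Limits are taken as $N,K\to\infty$. Constants $c,C$ may depend on $\phi$, on the error level $\alpha$, and on $B$ or $\gamma$ below. Each statement holds for both homogeneity and nullity.

**Assumption S.1.1.** For a fixed $B\ge1$, we have $2\le d\le N^B$, $K\le N^B$, $s\le(\log N)^B$ and $1\le K_1\le K/8$. The odd integer $R$ is fixed with $R>B+2$.

**Proposition S.1.1.** Suppose that Assumption S.1.1 holds, and let $\alpha\in(0,1)$. There is $s_0=s_0(B)$ such that, for all large $N$ and $K$:

(a) Procedure I has risk at most $\alpha$ if $\delta\ge(\log N)^C\rho_*/\sqrt N$.

(b) If $s\ge s_0$, every test has risk at least $1-\alpha$ if $\delta\le c\rho_*/\sqrt N$.

The proof of (b) uses only subjects with $\Sigma_\epsilon^{(k)}=I$ whose transition matrices differ from one known common matrix in a bounded number of entries. The boundary is therefore unchanged if this additional multi-VAR structure is imposed.

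**Assumption S.1.2.** For a fixed $\gamma>0$, we have $s\ge2$, $d\ge(Ks^2)^{1+\gamma}$, $\kappa\le K^{-\gamma}$ and $\sqrt K\le K_1\le K/8$. The odd integer $R$ is fixed with $R\ge1/\gamma$.

**Proposition S.1.2.** Suppose that Assumption S.1.2 holds, and let $\alpha\in(0,1)$. For all large $N$ and $K$:

(a) Procedure II has risk at most $\alpha$ if $\delta\ge C\rho_\dagger/\sqrt N$.

(b) Every test has risk at least $1-\alpha$ if $\delta\le c\rho_\dagger/\sqrt N$.

## S.2 Proofs of Theoretical Results

### S.2.1 Proofs of Propositions S.1.1(a) and S.1.2(a)

By Lemma S.3.1, we may treat the blocks as independent and condition on its favorable event for the pilot blocks. The pilot test then never rejects a true null. By Lemma S.3.2 and Chebyshev's inequality, each product test has arbitrarily small level if the constant in (4) is large. There are boundedly many such tests.

Under the alternative, put $\mu_k=\sqrt N(\beta_k-\beta_0)$ and $W=\sum_k\mu_k^q\ge K_1\rho^q$. The same lemma makes the type II error of a product test arbitrarily small whenever, for a large enough $C$,

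$$\rho\ge6\max_l b_l,\qquad W\ge C\big(K\bar b+\sqrt{K\bar v}\big),\qquad W^2\ge C\bar v\sum_k|\mu_k|^{2q-2}. \tag{S.1}$$

*Procedure I.* The pilot test rejects if some $|\mu_k|>4\Lambda$. This settles the case $\rho_*=1$, which includes $K_1\le\sqrt K$. We may now assume that $K_1>\sqrt K$ and $\max_k|\mu_k|\le4\Lambda$.

The minimum in (5) is attained at a pair used by the procedure. Indeed, at $q=n=R+1$ the third term is the largest, and any larger $q$ has a larger third term. At $n=qR$ the third term is again the largest, and it is nondecreasing in $n$.

For the minimizing pair, Lemma S.3.1 gives, up to powers of $\log N$,

$$\max_l b_l\le\tau^{\lfloor n/q\rfloor},\qquad \bar b\le\tau^n,\qquad \bar v\le\nu^{n-q},\qquad \sum_k|\mu_k|^{2q-2}\le K.$$

Hence (S.1) holds when $\rho\ge(\log N)^C\rho_*$.

*Procedure II.* Since $\kappa^{R+1}\le K^{-1}$, the same argument restricts (6) to $q\le R+1$. Here $b_l\le C\kappa$ and $v_l\le C$. For $\rho\ge C\rho_\dagger$, the first two conditions in (S.1) hold. The third follows from $\sum_k|\mu_k|^{2q-2}\le W^{2-2/q}$ and $W\ge\sqrt K\to\infty$. $\square$

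### S.2.2 Proof of Proposition S.1.1(b)

We first set up a convention for both lower bounds. A *layered system* is a Gaussian vector $Y=AY+\epsilon$ whose nodes are arranged in layers, with $A_{vw}\ne0$ only if $v$ is one layer above $w$. Its noise has identity covariance unless stated otherwise.

In the stationary VAR(1) with transition matrix $A$, the variables $X_{v,t+{\rm layer}(v)}$ form a copy of this system for each $t$, and different copies are independent. Our systems have bounded depth, so the observed series is a function of $2N$ copies. We give the statistician all of these copies. Norms of likelihood ratios are $L^2$ norms under the reference law.

Decreasing $K_1$ enlarges the alternative, and $\rho_*\ge1/2$ at $K_1=\lceil\sqrt K\rceil$. We may therefore assume that $K_1\ge\sqrt K$. Write $\omega=K_1/K$. We will verify condition (S.7) of Lemma S.3.3 with arbitrarily small $\eta$.

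**The case $d\le N$.** Taking $q=2$ and $n$ large in (5) gives $\omega\rho_*^2\le K^{-1/2}$. Use the direct link of Lemma S.3.4, with all other coordinates white noise. Take the single null point $x=0$ and the alternatives $x=\pm c\rho_*$. The left side of (S.7) is at most $Cc^2K^{-1/2}\|f\|$, as required.

Assume from now on that $d>N$, so that $\nu=d/N$.

**Step 1: scales.** Put $\bar\rho=c\rho_*$, where $c<1$ is chosen last. No other constant in this proof depends on $c$. Define $M\ge1$ by $\tau^M<\bar\rho\le\tau^{M-1}$. Since $\rho_*\ge K^{-1/4}$, we have $M<R$ for large $N$.

If $n\ge qM$, the first term in the maximum in (5) is smaller than $\rho_*$. One of the other two is therefore at least $\rho_*$, which gives

$$\omega\bar\rho^{\,q}\le c^q\max\big\{\tau^n,\ K^{-1/2}\nu^{(n-q)/2}\big\}\qquad(q\ge2\text{ even},\ n\ge qM). \tag{S.2}$$

Let $M'=\max\{M,2\}$. For a small constant $c_0$, set

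$$w_m=c_0\min\{\bar\rho,\tau^{m-1}\},\qquad M'\le m\le R.$$

These numbers are nonincreasing in $m$ and at most $c_0\tau$. Also $w_{m+1}=c_0\tau^m$ for $M\le m<R$.

**Step 2: the subject-level model.** Take the direct sum of one direct link and, for each $m=M',\dots,R$, of $2R$ hidden chains of order $m$ from Lemma S.3.6. Call these $J$ systems the *components*; their number is bounded. Each chain uses $p\asymp d$ slots per hidden group, and unused coordinates are white noise.

Component $g$ has terminal nodes $j_g$ and $i_g$. Apply a fixed orthogonal transformation to the coordinates $j_1,\dots,j_J$, and another to $i_1,\dots,i_J$, so that

$$X_j=J^{-1/2}\sum_gX_{j_g},\qquad X_i=J^{-1/2}\sum_gX_{i_g}.$$

This preserves the innovation covariance $I$ and the operator norm. The degrees remain bounded by some $s_0(B)$. The tested path becomes

$$\beta=J^{-1}\sum_gA^{(g)}_{i_gj_g}.$$

The transformation is known and invertible, so we may compute likelihoods before applying it. The reference law is the one in which the direct link is zero and all chains have $\theta=0$.

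Give the direct link the coefficient $Jx\tau$. For each chain of order $m$, choose $\theta$ so that its terminal path is $\sigma Jw_m\tau/2$, where $\sigma=\pm1$. Then $\theta^m\asymp w_m\tau\le c_0\tau^m$, so Lemma S.3.6 applies when $c_0$ is small. The chain has likelihood ratio $\bar L+\sigma\dot L$ with

$$\|\bar L\|\le C,\qquad \|\dot L\|\le Cw_m\nu^{-(m-1)/2}. \tag{S.3}$$

Given $\zeta_m\in\{-R,\dots,R\}$, draw the $2R$ signs of order $m$ uniformly subject to having sum $2\zeta_m$. Put $z_m=w_m\zeta_m$. This defines a prior indexed by $(x,z)$, under which, exactly,

$$\sqrt N\beta=x+\sum_m z_m.$$

Let $L(x,z)$ be its mixture likelihood ratio. The null points $\mathcal V_0$ are all grid points $z$, with $x=-\sum_mz_m$. The distinguished null point is $v_0=(0,0)$. The alternatives $v_\pm$ are:

- $x=\pm c_0\bar\rho$ and $z=0$, if $M=1$;
- $x=0$, $z_M=\pm w_M$ and all other $z_m=0$, if $M\ge2$.

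In both cases $\sqrt N\beta=\pm c_0\bar\rho$.

**Step 3: two bounds on coefficients.** Expand the product of the $2R$ likelihood ratios of order $m$. The conditional mean of a product of $a$ distinct signs is a polynomial of degree $a$ in $\zeta_m$, by Newton's identities. By (S.3) and $w_m\nu^{-(m-1)/2}\le1$, the averaged product is therefore a polynomial in $z_m$ whose coefficient of $z_m^a$ has norm at most $C\nu^{-a(m-1)/2}$.

Fix $f\in L^2$ and put $\Psi(x,z)=\langle f,L(x,z)-L(0,0)\rangle$. Components are independent under the reference law, so their norms multiply. With Lemma S.3.4, this shows that $\Psi$ is a power series in $x$ and a polynomial in $z$, with no constant term. Its coefficient of $x^a\prod_m z_m^{a_m}$ is at most

$$C^{a+1}\|f\|\,\nu^{-\sum_m(m-1)a_m/2}. \tag{S.4}$$

Let $\Psi_R$ be the part of total degree at most $R$. At null points all arguments are $O(\tau)$, so

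$$|\Psi-\Psi_R|\le C\tau^{R+1}\|f\|=o(K^{-1/2})\|f\|.$$

The same bound holds at $v_\pm$ when $M\ge2$. When $M=1$, (S.2) with $q=n=R+1$ gives instead $\omega|\Psi-\Psi_R|(v_\pm)\le Cc^2K^{-1/2}\|f\|$.

Change variables to the partial sums

$$y_{M'-1}=x,\qquad y_m=y_{m-1}+z_m\quad(M'\le m\le R),$$

and write $\Psi_R=\sum_{\mathbf a}p_{\mathbf a}y^{\mathbf a}$. Consider a monomial involving only variables $y_m$ with $m\ge M$, and put

$$q=\sum_ma_m,\qquad n=\sum_mma_m\ge qM.$$

A factor $y_m$ arises from $z_m$ or $z_{m+1}$, or from $x$ when $m=1$. Since $\nu\ge1$, (S.4) gives

$$|p_{\mathbf a}|\le C\|f\|\,\nu^{-(n-q)/2}. \tag{S.5}$$

For the second bound, restrict $\Psi_R$ to the null hyperplane $y_R=0$. The restriction is a polynomial of degree at most $R$ in $(\zeta_{M'},\dots,\zeta_R)$. Its coefficients are bounded by a constant times its maximum on the grid $\{-R,\dots,R\}^{R-M'+1}$.

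On this hyperplane, set $\tilde y_m=y_m/w_{m+1}$ for $m<R$. Then

$$\zeta_R=-\tilde y_{R-1},\qquad \zeta_m=(w_{m+1}/w_m)\tilde y_m-\tilde y_{m-1}\quad(m<R).$$

The coefficients of this substitution are bounded by one. Hence the coefficients of the restriction in the variables $\tilde y_m$ obey the same bound, with a larger constant. Since $w_{m+1}=c_0\tau^m$ for $m\ge M$, the monomials under consideration satisfy

$$|p_{\mathbf a}|\,\tau^n\le C\max_{\mathcal V_0}|\Psi_R|\qquad\text{if }a_R=0. \tag{S.6}$$

**Step 4: conclusion.** At $v_\pm$, we have $y_m=\pm c_0\bar\rho$ for all $m\ge M$, and $y_{M-1}=0$ if $M\ge2$. Thus

$$\Psi_R(v_+)+\Psi_R(v_-)=2\sum p_{\mathbf a}(c_0\bar\rho)^q,$$

where the sum is over the monomials just considered that have even $q\ge2$.

Apply (S.2) to each term. If $a_R=0$, use (S.5) or (S.6), according to which term of the maximum is larger. If $a_R>0$, then $\tau^n\le\tau^R\le K^{-1/2}$, so the second term is larger and (S.5) suffices. Including the remainders, we obtain

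$$\omega|\Psi(v_+)+\Psi(v_-)|\le\{Cc^2+o(1)\}\Big(\max_{\mathcal V_0}|\Psi|+K^{-1/2}\|f\|\Big).$$

For small $c$, Lemma S.3.3 gives risk at least $1-\alpha$ at $\delta=c_0c\rho_*/\sqrt N$, and hence at every smaller $\delta$. $\square$

### S.2.3 Proof of Proposition S.1.2(b)

We first adapt the confounding construction of Ren et al. (2015) and Cai and Guo (2017). Let

$$a=\phi/2,\qquad s'=\lfloor s/2\rfloor,\qquad p=\lfloor(d-2)/2\rfloor,\qquad \theta^2=c_1\log d/N.$$

Take independent standard normal sources $U_1,\dots,U_p$, and children $U_l^+=aU_l+\epsilon_l$. For a set $S$ of size $s'$ and $u\in[-1,1]$, define

$$Y_j=\theta\sum_{l\in S}U_l+\sqrt{1-s'\theta^2}\,\epsilon_j,\qquad Y_i=u\theta\sum_{l\in S}U_l^++\sigma_i\epsilon_i.$$

Put $\vartheta={\rm Cov}(Y_i,Y_j)=uas'\theta^2$, and choose $\sigma_i$ so that ${\rm Var}(Y_i)=1+\vartheta^2$. Since $s'\theta^2\to0$, the corresponding VAR belongs to $\mathcal A(s)$ for large $N$. Its tested path is zero.

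Let $P_\vartheta$ be the law with the same $(U,U^+)$ and an independent direct link $Y_j=\epsilon_j$, $Y_i=\vartheta Y_j+\epsilon_i$. Pass to the variables $(Y_j,Y_i-\vartheta Y_j)$ and $(U_l,U_l^+-aU_l)_{l\le p}$. Under $P_\vartheta$ these are independent standard normals.

Under the confounded law, each of the two collections still has identity covariance. Their cross-covariance has one $2\times2$ block $H$ for each $l\in S$ and is zero elsewhere. The block does not depend on $l$, and $\|H\|\le C\theta$. By (S.8), the inner product of the likelihood ratios for two sets $S,\tilde S$ is

$$\det\big(I-|S\cap\tilde S|\,H'H\big)^{-2N}\le d^{\,Cc_1|S\cap\tilde S|}.$$

Average over uniformly chosen $S$. The hypergeometric moment generating function is at most the binomial one, so the chi-square divergence of the mixture from $P_\vartheta$ is at most

$$\exp\big(s'^2d^{\,Cc_1}/p\big)-1=o(1/K).$$

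The last step uses $Ks^2\le d^{1/(1+\gamma)}$ and a small $c_1$.

Consequently, for some $c_2>0$, any product over subjects of direct-link laws with $|\sqrt N\vartheta_k|\le c_2\kappa$ is within total variation $o(1)$ of a mixture of null laws. This holds uniformly, and it remains true if some other subjects are left unchanged. In Lemma S.3.3, we may therefore treat direct links with $|x|\le c_2\kappa$ as null points, where $x=\sqrt N\vartheta$.

Take $\mathcal V_0=(c_2\kappa/R)\{-R,\dots,R\}$, $v_0=0$ and $v_\pm=\pm c\rho_\dagger$. Note that $\rho_\dagger\le1$, by taking $q=R+1$ in (6). By Lemma S.3.4, $\Psi(x)=\sum_{q\ge1}p_qx^q$ with $|p_q|\le C^{q+1}\|f\|$. Interpolation on $\mathcal V_0$ also gives

$$|p_q|\kappa^q\le C\Big(\max_{\mathcal V_0}|\Psi|+\kappa^{R+1}\|f\|\Big),\qquad q\le R.$$

By (6), $\omega(c\rho_\dagger)^q\le c^q\max\{\kappa^q,K^{-1/2}\}$ for every even $q$. Apply this to the even terms of degree at most $R$, and to the remainder of order $R+1$. Since $\kappa^{R+1}\le K^{-1}$, we obtain (S.7) with $\eta=Cc^2$. $\square$

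## S.3 Proofs of Lemmas

**Lemma S.3.1.** Under either assumption, the joint law of all blocks is within total variation $o(1)$ of the law with independent blocks. Under the latter law, there is an event depending only on the pilot blocks, of probability $1-o(1)$, on which the following hold for all subjects. Biases and variances are conditional on the pilot blocks.

(a) $\sqrt N|\hat\Phi_{ij}-\beta|\le\Lambda=C\sqrt{s\ell}$.

(b) $\sqrt N\tilde\beta^{\rm res}$ has absolute bias at most $Cs\ell/\sqrt N$ and variance at most $C$.

(c) Under Assumption S.1.1, for $m\le R$, the estimator $\sqrt N\tilde\beta^{[m]}$ has absolute bias at most $(\log N)^C\tau^m$ and variance at most $(\log N)^C\nu^{m-1}$.

*Proof.* The covariance $\Gamma=EX_tX_t'$ satisfies $I/2\preceq\Gamma\preceq CI$. The mutual information between $X_t$ and $X_{t+g}$ is

$$-\tfrac12\log\det\big\{I-\Gamma^{-1}\Phi^g\Gamma(\Phi')^g\big\}\le Cd\phi^{2g}$$

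for large $g$. The Markov property and Pinsker's inequality give the first claim, because the gaps are proportional to $N$ and $\ell=o(N)$.

The spectral density is bounded in operator norm. Consider the block average of a product of two linear forms in $(X_t,X_{t-1},X_{t-2})$, each with a coefficient vector of norm one. This Gaussian quadratic form has variance at most $C/N$. By the Hanson–Wright inequality, it deviates from its mean by more than $C\sqrt{x/N}$ with probability at most $2e^{-x}$, for $x\le cN$ (see also Basu and Michailidis, 2015).

A union bound shows that, for all subjects, the pilot averages of $X_{t-1}X_{t-1}'$, $\epsilon_tX_{t-1}'$ and $\epsilon_t\epsilon_t'$ are entrywise within $C\sqrt{\ell/N}$ of their means. Since $s\sqrt{\ell/N}\to0$, we have $u'S_0^{(0)}u\ge\|u\|_2^2/4$ whenever $\|u\|_1\le4\sqrt s\|u\|_2$. The basic Lasso inequality (Bickel, Ritov and Tsybakov, 2009) then bounds, for each row, the $\ell_2$ error by $C\sqrt{s\ell/N}$, the $\ell_1$ error by $Cs\sqrt{\ell/N}$, and the empirical squared prediction error by $Cs\ell/N$. It follows that $\|\hat\Sigma_\epsilon-\Sigma_\epsilon\|\le C\sqrt{s\ell/N}$, and (a) holds.

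For (b), put $\Delta=\Phi-\hat\Phi$. Because $\Sigma_\epsilon$ is diagonal,

$$E(\hat e_{i,t+1}\hat e_{j,t})=\sigma_j^2\Delta_{ij}+\Delta_{i:}\Phi\Gamma\Delta_{j:}'.$$

The bias of (2) is therefore $\Delta_{ij}(\sigma_j^2/\hat\sigma_j^2-1)+\hat\sigma_j^{-2}\Delta_{i:}\Phi\Gamma\Delta_{j:}'=O(s\ell/N)$. The variance bound follows from the quadratic-form bound above.

For (c), thresholding removes every entry outside the true support. The matrix $\check\Phi-\Phi$ thus has at most $s$ nonzero entries per row and column, and its norm is at most $\lambda=Cs^{3/2}\sqrt{\ell/N}$. The series defining $\hat\Theta^{-1}$ gives $\|I-\Gamma\hat\Theta\|\le C\lambda$ and $\|\hat\Theta\|\le C$. By independence of the blocks and a geometric sum,

$$E\tilde\beta^{[m]}-\beta=-e_i'(\Phi-\check\Phi)(I-\Gamma\hat\Theta)^me_j=O(\lambda^{m+1}).$$

For a fixed vector $u$, the quadratic-form bound gives

$$E\|(I-\hat\Theta S_0^{(l)})u\|_2^2\le C\nu\|u\|_2^2,\qquad E\{e_i'(S_1^{(1)}-\check\Phi S_0^{(1)})u\}^2\le C\lambda^2\|u\|_2^2 .$$

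Applying these from right to left in each term of (3) bounds the variance by $C\lambda^2\nu^{m-1}$. $\square$

**Lemma S.3.2.** Condition on the event in Lemma S.3.1, and let $T$ be either product statistic. Under its null, $|ET|\le K\bar b$ and ${\rm Var}\,T\le CK\bar v$. Under its alternative with $\rho\ge6\max_lb_l$,

$$ET\ge2^{-q-2}W-K\bar b,\qquad {\rm Var}\,T\le C\bar v\Big(K+\sum_k|\mu_k|^{2q-2}\Big).$$

*Proof.* Consider one product $H$, whose independent factors estimate a value $\mu$. Put $b=\max_lb_l$. Since $q$ is even:

- if $\mu=0$, then $|EH|\le\bar b$;
- if $|\mu|\ge2b$, then $EH\ge(\mu/2)^q$;
- for every $\mu$, $EH\ge-(3b)^q$.

Expanding the variance of a product gives ${\rm Var}\,H\le C\bar v(1+|\mu|^{2q-2})$. These facts prove the claims for $T^{\rm null}$.

For $T^{\rm hom}$, let $K'\le K/2$ be the number of deviating subjects. Pairs with exactly one deviating subject contribute at least $2^{-q-1}W$ to the mean. Pairs with two contribute at least $-K'(3b)^q/4\ge-2^{-q-2}W$. The remaining pairs contribute at most $K\bar b$ in absolute value.

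Finally, the pairs can be partitioned into at most $K$ matchings, within each of which the products are independent. Cauchy–Schwarz gives ${\rm Var}\,T^{\rm hom}\le K^{-1}\sum_{k<k'}{\rm Var}\,H_{kk'}$, and the variance bound follows. $\square$

**Lemma S.3.3.** Let $P_\circ$ be the law of a subject with $\beta=0$. Let $\mathcal V_0\ni v_0$ be a finite set of priors supported on $\beta=0$, and let $v_\pm$ be priors supported on $\beta=\pm\delta$. Suppose that their mixture likelihood ratios $L(v)$ lie in $L^2(P_\circ)$, and let $\omega=K_1/K\le1/8$. Suppose also that, for some $\eta\le1/8$ and every real $f\in L^2(P_\circ)$, the function $\Psi(v)=\langle f,L(v)-L(v_0)\rangle$ satisfies

$$\omega|\Psi(v_+)+\Psi(v_-)|\le\eta\Big(\max_{\mathcal V_0}|\Psi|+K^{-1/2}\|f\|\Big). \tag{S.7}$$

Then every test of homogeneity or nullity has risk at least $1-\eta-2/K_1$.

*Proof.* By separation of closed convex sets in Hilbert space, (S.7) gives a representation

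$$\omega\{L(v_+)+L(v_-)-2L(v_0)\}=\sum_{v\in\mathcal V_0}\pi_v\{L(v)-L(v_0)\}+h,$$

with $\sum_v|\pi_v|\le\eta$ and $\|h\|\le\eta K^{-1/2}$.

Define two priors, each with mass $5/8$ on $P_\circ$. The first also has the masses $\pi_v^+$. The second has the masses $\pi_v^-$, and mass $\omega$ on each of $v_\pm$. Both put their remaining mass on $v_0$.

Their likelihood ratios differ by $h$, and the first is at least $5/8$. Their chi-square divergence is thus at most $8\eta^2/(5K)$, so their $K$-fold products are within total variation $\eta$. The first product is supported on both null hypotheses. Under the second, the number of deviating subjects is ${\rm Bin}(K,2\omega)$. It lies in $[K_1,3K_1]$ with probability at least $1-2/K_1$, and $3K_1\le K/2$. $\square$

**Lemma S.3.4.** For real symmetric $E$, let $L_E$ be the likelihood ratio of $\mathcal N(0,I+E)$ to $\mathcal N(0,I)$. On $\|E\|_F<1/8$, it extends to an $L^2$-valued holomorphic function of complex symmetric $E$, with $\|L_E\|\le2$ and

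$$\int L_EL_{\tilde E}\,d\mathcal N(0,I)=\det(I-E\tilde E)^{-1/2}. \tag{S.8}$$

In particular, consider $2N$ copies of the *direct link* $Y_j=\epsilon_j$, $Y_i=x\tau Y_j+\epsilon_i$. In a fixed neighborhood of $x=0$, their likelihood ratio is $\sum_{a\ge0}x^aD_a$ with $\|D_a\|\le C^{a+1}$.

*Proof.* Use the formula

$$L_E(\xi)=\det(I+E)^{-1/2}\exp\big[\xi'\{I-(I+E)^{-1}\}\xi/2\big].$$

Gaussian integration gives (S.8), and taking $\tilde E=\bar E$ gives the norm bound. Pointwise holomorphy and boundedness in $L^2$ imply holomorphy in $L^2$. For the direct link, $E$ is a polynomial in $x$ with $\|E\|_F\le C|x|$ for complex $|x|\le1$. Cauchy's inequalities finish the proof. $\square$

The next lemma is the central construction. It requires exact vanishing of correlations while the innovations remain independent.

**Lemma S.3.5.** For each $m\ge2$, there is a layered system with node groups $\mathcal C_0,\dots,\mathcal C_m$, nodes $j\in\mathcal C_0$ and $i\in\mathcal C_m$, and a matrix $A(\theta)$ analytic near zero, such that for small $\theta$:

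(a) $\|A(\theta)\|\le\phi$, and $A(0)$ has no entries between different groups;

(b) $\mathcal C_r$ and $\mathcal C_{r'}$ are uncorrelated whenever $|r-r'|\ge2$;

(c) $A_{ij}(\theta)=a_m\theta^m+O(\theta^{m+1})$, with $a_m>0$.

The number of nodes depends only on $m$.

*Proof.* Call the index of a node's group its *position*. A linear combination of top-layer nodes is *pure at $r$* if it is uncorrelated with every node at a position other than $r$, and at $\theta=0$ it involves only nodes at position $r$. All coefficients below are analytic in $\theta$.

We prove the following by induction on $h\ge1$. There is a system with positions $0,\dots,h$ satisfying (a) and (b), with a variable $F$ pure at $0$ and a variable $G$ pure at $h$. Moreover, both ${\rm Cov}(F,G)$ and the coefficient in $G$ of some node at position $0$ have a zero of order exactly $h$ at $\theta=0$.

This implies the lemma. Take $h=m-1$, let $j$ be the node just mentioned, and add the node $Y_i=\pm\theta G+\epsilon_i$ at position $m$ in a new layer. Purity of $G$ gives (b), and a choice of sign gives (c).

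*Base case.* Let $a=\phi/2$. Take sources $U_0,U_1$ at positions $0,1$, and the top layer

$$Y_0=aU_0+\theta U_1+\epsilon_1,\qquad \tilde Y_0=\theta U_1+\epsilon_2,$$
$$Y_1=aU_1+\theta U_0+\epsilon_3,\qquad \tilde Y_1=\theta U_0+\epsilon_4,$$

where the subscripts of $Y$ and $\tilde Y$ are positions. With $u=(1+2\theta^2)/a$, put

$$F=uY_0+(a-u)\tilde Y_0-\theta Y_1-\theta\tilde Y_1=U_0+u\epsilon_1+(a-u)\epsilon_2-\theta\epsilon_3-\theta\epsilon_4 .$$

This is pure at $0$. Define $G$ by exchanging the positions. Then ${\rm Cov}(F,G)=-2a\theta$, and the coefficient of $Y_0$ in $G$ is $-\theta$.

*Induction: choosing a covariance matrix.* Let $h\ge2$. Join a vertex $v_0$ to a vertex $v_h$ by two paths of length $h$ with disjoint interiors. The position of a vertex is its distance from $v_0$.

Choose $1<\lambda_1<\lambda_2<1+\phi^2$. Let $D$ be diagonal, with entry $\lambda_2$ at the interior vertices of the second path and $\lambda_1$ elsewhere. Let $Q_y$ be the adjacency matrix, with weight $y$ on one edge of the second path and weight one on all other edges. Put

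$$\Sigma=D+\theta Q_y,\qquad P=\Sigma^{-1}-\Sigma^{-2}.$$

For path $b=1,2$, let $g_b$ be the product and $t_b$ the sum of $1/D_{vv}$ over its vertices. Then $t_1>t_2>1$. The Neumann series gives

$$(\Sigma^{-1})_{v_0v_h}=(-\theta)^h\{g_1+yg_2+O(\theta)\},$$
$$P_{v_0v_h}=(-\theta)^h\{g_1(1-t_1)+yg_2(1-t_2)+O(\theta)\}.$$

By the implicit function theorem, there is an analytic $y=y(\theta)$ for which $P_{v_0v_h}=0$ identically. For this choice,

$$g_1+y(0)g_2=g_1\,\frac{t_2-t_1}{t_2-1}\ne0.$$

Thus $(\Sigma^{-1})_{v_0v_h}$ has a zero of order exactly $h$. The matrix $P(0)$ is diagonal and positive definite. If distinct vertices $v,w$ have positions that differ by $r$, then $P_{vw}=O(\theta^{\max\{r,1\}})$.

*Induction: realizing $P$.* We construct variables $Z_v$, each pure at the position of $v$, with covariance matrix $P$.

Consider a pair $v\ne w$ whose positions differ by $r$, where $1\le r<h$. Take an independent copy of the system for $r$, translated to these positions and run with parameter $\Lambda_0\theta$. Let $F,G$ be its pure variables at the positions of $v,w$. Add $\eta F$ to $Z_v$ and $\eta\psi(\theta)G$ to $Z_w$, where

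$$\psi(\theta)=\frac{P_{vw}(\theta)}{\eta^2\,{\rm Cov}(F,G)}.$$

This function is analytic. If $r=0$, do the same with $F=G$ a new source at that position; then $\psi(0)=0$. The only pair with $r=h$ needs nothing, since $P_{v_0v_h}=0$.

First choose $\eta$ small, and then choose $\Lambda_0$ large enough that $|\psi(0)|\le1$ for every pair. The variance assigned so far to each $Z_v$ is then less than $P_{vv}$ near $\theta=0$. Supply the remainder with a multiple of a new source at the position of $v$. Align the top layers of all these independent systems. Their union satisfies (a) and (b), each $Z_v$ is pure, and ${\rm Cov}(Z)=P$.

*Induction: adding a layer.* Define a new top layer by $Y=\Sigma Z+\epsilon$. Then

$${\rm Cov}(Y)=\Sigma P\Sigma+I=\Sigma,$$

so new nodes whose positions differ by at least two are uncorrelated. Each $Y_v$ has as input only variables pure at its own or adjacent positions. Hence (b) also holds between new and old nodes. Since $\Sigma(0)$ is diagonal, no edges join different positions at $\theta=0$.

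Let $A_{\rm new}$ be the coefficient matrix from the old top layer to the new one. The old top layer has covariance at least $I$, so $A_{\rm new}A_{\rm new}'\preceq\Sigma-I$ and $\|A_{\rm new}\|\le\phi$ for small $\theta$. The norm of a layered matrix is the largest norm of its blocks between consecutive layers. This proves (a).

Finally, consider

$$(\Sigma^{-1}Y)_v=Z_v+(\Sigma^{-1}\epsilon)_v.$$

Its covariances with old nodes are those of $Z_v$, and its covariance with $Y_w$ is $1\{v=w\}$. It is therefore pure at the position of $v$. Let $F$ and $G$ be these variables for $v_0$ and $v_h$. Both ${\rm Cov}(F,G)$ and the coefficient of $Y_{v_0}$ in $G$ equal $(\Sigma^{-1})_{v_0v_h}$. This completes the induction. $\square$

**Lemma S.3.6.** Take the system of Lemma S.3.5, with $0<\theta\le c/\sqrt N$. For each hidden group $\mathcal C_r$, $1\le r\le m-1$, provide $p$ slots. Under the reference law, all slots and the two terminal groups are independent, with their laws at $\theta=0$.

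Given $\sigma=\pm1$, construct a *hidden chain* as follows. Choose one slot uniformly for each hidden group, and place the system $A(\theta)$ on these slots and the terminal groups. Multiply each hidden group by an independent uniform sign, and multiply $\mathcal C_m$ by $\sigma$.

The terminal path is then $\sigma A_{ij}(\theta)$. The mixture likelihood ratio of $2N$ copies has the form $\bar L+\sigma\dot L$, where

$$\|\bar L\|\le C,\qquad \|\dot L\|\le C(\theta\sqrt N)^mp^{-(m-1)/2}.$$

*Proof.* First fix the slots, and whiten each group with its reference covariance. Let $u_r$ be the product of the signs on $\mathcal C_{r-1}$ and $\mathcal C_r$. Given $\sigma$, the vector $u$ is uniform subject to $\prod_ru_r=\sigma$. By Lemma S.3.5(b), the covariance of the $2N$ copies is $I+E(u)$, where

$$E(u)=E_0+\sum_{r=1}^mu_rE_r.$$

Here $E_0$ acts within groups, $E_r$ joins only groups $r-1$ and $r$, and all these matrices have Frobenius norm at most $C\theta\sqrt N$. For these slots, the two parts of the likelihood ratio are

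$$\bar L=2^{-m}\sum_uL_{E(u)},\qquad \dot L=2^{-m}\sum_u\Big(\prod_ru_r\Big)L_{E(u)}.$$

Lemma S.3.4 bounds $\|\bar L\|$. To bound $\dot L$, replace $E(u)$ by $E(u_1\xi_1,\dots,u_m\xi_m)$, with complex $\xi_r$. The resulting function is holomorphic and bounded in $L^2$ on a polydisc of radius $c'/(\theta\sqrt N)>1$. It is odd in each $\xi_r$. Schwarz's lemma in each variable gives $\|\dot L\|\le C(\theta\sqrt N)^m$.

Now integrate out a hidden group $\mathcal C_r$ under the reference law. The marginal likelihood ratio of the other groups does not depend on $u_r$, so the integral of $\dot L$ is zero. If two choices of slots differ for some group, the corresponding functions $\dot L$ are therefore orthogonal. Averaging over the $p^{m-1}$ choices multiplies the norm of $\dot L$ by $p^{-(m-1)/2}$ and does not increase the bound on $\bar L$. $\square$
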